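# Stable Symmetric Equilibria in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich proved that a discounted stochastic game with a generalized symmetry has a symmetric Nash equilibrium. We ask when such an equilibrium can be found in a connected set of equilibria that survives all small perturbations, including those that destroy the symmetry. We prove that it can whenever the symmetry arises from a $p$-group of automorphisms by repeatedly identifying moves that have become equally attractive. There is then a symmetric equilibrium in a Mertens-stable set inside an essential component. For symmetries described by a strongly connected network, which need not come from any group, we prove that this condition is also necessary.

## 1 Introduction and Background

Zinkevich shows that a symmetric stochastic game has an equilibrium in which equivalent situations are played alike. A designer can therefore give many agents one policy. But real agents are never exactly alike: their rewards differ slightly, and they make different mistakes. Does the perturbed game have an equilibrium near a symmetric one, or at least near one connected to it through other equilibria? The answer depends on the structure of the symmetry, and we determine how.

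Suppose that six agents sit at the vertices of a regular graph. All have the same reward function, which depends on an agent's own action and the unordered actions of its neighbors. Zinkevich's theorem gives an equilibrium in which all six use one strategy. If the graph is a triangular prism, we will see that some such equilibrium lies in a connected set that survives every small perturbation. If the graph is a hexagon, there is a reward function for which none does. Both graphs look the same from every vertex, so neither this nor the number of players decides the matter.

The prism is helped by two mechanisms. The first is an automorphism of order two, which exchanges the triangles. The second is propagation. Once the three exchanged pairs each act alike, every agent faces one member of each pair, so all six face the same decision. Our main theorem says that a group of prime power order, followed by propagation, always gives stability, and that on a strongly connected network nothing else guarantees it. A version relative to the symmetry that the perturbations preserve contains Zinkevich's existence theorem.

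## 2 Related Work

Nash (1951) proved the existence of symmetric equilibria in finite games, and Fink (1964) that of stationary equilibria in discounted stochastic games. Zinkevich combined these for symmetries given by equivalence relations. Neyman (2026) obtains symmetric Markov equilibria for general weighted averages of rewards, and Tewolde et al. (2025) study the complexity of symmetric equilibria. These theorems do not address perturbations. Emmons et al. (2022) show that locally optimal symmetric profiles of team games remain approximate equilibria after perturbation. We require exact equilibria of the perturbed game.

Strategic stability is due to Kohlberg and Mertens (1986) and Mertens (1989). In finite games, a component of nonzero index contains a stable set (Demichelis & Ritzberger, 2003), but this does not place a symmetric equilibrium in it. Doraszelski and Escobar (2010) prove robustness for generic stochastic games, whereas games with a symmetry are not generic. We know of no earlier characterization of the symmetries that guarantee a stable symmetric equilibrium.

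Several of our tools are borrowed. Lemma 3 is a classical congruence from Smith theory (see Komiya, 1988), and Lemma 5 is a form of Dold's (1976) fixed point transfer. Cancelling a degree with orbits of coprime sizes is standard in equivariant topology; Avvakumov and Karasev (2021) use degree arguments of this kind in fair division. Our networks follow Stewart, Golubitsky and Pivato (2003), and our messages adapt the views of Yamashita and Kameda (1996). Encoding a map by quadratic losses on a grid is also standard (see Babichenko, 2016). Govindan and Wilson (2005) destroy components of index zero after duplicating strategies. We have to destroy components within one fixed symmetric game.

## 3 Stochastic Games

We first fix notation.

**Definition 1** *A **stochastic game** has finitely many players and states, finite nonempty action sets $A_i(s)$, rewards $R_i(s,\mathbf a)$, transition probabilities $T(s,\mathbf a,s')$, and a discount factor $\gamma\in[0,1)$. A **situation** is a pair $y=(s,i)$, and $A(y)=A_i(s)$. A **move** is a pair $(y,a)$ with $a\in A(y)$. The sets of situations and moves are $Y$ and $X$.*

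A stationary profile is a vector $\sigma\in\mathbb R^X$ that gives a probability distribution $\sigma_y$ in each situation. The set of profiles is $\Sigma$. For $v\in\mathbb R^Y$ and $y=(s,i)$, the *lookahead* is

$$B(\sigma,v)(y,a)=\mathbb E\Big[R_i(s,\mathbf a)+\gamma\sum_{s'}T(s,\mathbf a,s')\,v(s',i)\Big],$$

where $i$ plays $a$ and the others follow $\sigma$.

A *tremble* is a nonnegative $\eta\in\mathbb R^X$ with $\|\eta\|:=\max_y\sum_a\eta(y,a)<1$. It confines the players to $\Sigma(\eta)=\{\sigma\in\Sigma:\sigma\ge\eta\}$. The value of a constrained best response to $\sigma$ is the unique fixed point $V$ of the $\gamma$-contraction

$$v(y)\mapsto\max_{\alpha\in\Sigma(\eta)}\sum_a\alpha(y,a)\,B(\sigma,v)(y,a).\tag{1}$$

Put $Q^\eta_\sigma(y,a)=B(\sigma,V)(y,a)-\max_bB(\sigma,V)(y,b)$. This is continuous in $(\eta,\sigma,R,T,\gamma)$ and semialgebraic in $(\eta,\sigma)$.

**Definition 2** *An **$\eta$-equilibrium** is a profile $\sigma\in\Sigma(\eta)$ that maximizes $\langle Q^\eta_\sigma,\cdot\rangle$ over $\Sigma(\eta)$.*

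By Bellman's principle, the $0$-equilibria are the stationary Nash equilibria. We call them equilibria.

## 4 Symmetry and Stability

For an equivalence relation $E$ on $X$, let $L_E$ be the space of vectors that are constant on its classes. We call these vectors *$E$-symmetric*.

**Definition 3** *The relation $E$ is a **symmetry** of the game if:*

1. *Whenever $(y,a)\,E\,(y',a')$, there is a bijection $\beta:A(y)\to A(y')$ with $(y,b)\,E\,(y',\beta(b))$ for all $b$.*
2. *$Q^\eta_\sigma\in L_E$ whenever $\eta,\sigma\in L_E$.*

Equality is always a symmetry. So is every symmetry in Zinkevich's sense (Lemma 1).

Robustness must be asked of sets: if all rewards are zero, a perturbation can select any pure profile. We define it relative to a symmetry $E$ that the perturbations preserve. Let $\Theta_\delta$ be the polytope of $E$-symmetric trembles with $\|\eta\|\le\delta$, and let

$$\mathcal E=\{(\eta,\sigma)\in\Theta_{1/2}\times L_E:\sigma\text{ is an }\eta\text{-equilibrium}\}.$$

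This set is compact and semialgebraic. For $Z\subseteq\mathcal E$, write $Z_\delta$, $Z^\circ_\delta$ and $\partial Z_\delta$ for its parts over $\Theta_\delta$, over the interior of $\Theta_\delta$ in $L_E$, and over the boundary.

**Definition 4** *Let $C$ be a closed set of $E$-symmetric equilibria.*

1. *$C$ is **$E$-essential** if each neighborhood of $C$ contains an $E$-symmetric equilibrium of every game that has the symmetry $E$ and sufficiently close data $(R,T,\gamma)$.*
2. *$C$ is **$E$-stable** if $C=\{\sigma:(0,\sigma)\in Z\}$ for a closed semialgebraic $Z\subseteq\mathcal E$ such that, for all small $\delta>0$, the set $Z^\circ_\delta$ is connected and dense in $Z_\delta$, and the projection $(Z_\delta,\partial Z_\delta)\to(\Theta_\delta,\partial\Theta_\delta)$ is nonzero in integral homology.*

*When $E$ is equality, so that all perturbations are allowed, we say **essential** and **stable**.*

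The second part is Mertens's definition, applied to stationary strategies. A stable set is connected, because it is a decreasing intersection of compact connected sets. Moreover, $Z_\delta$ projects onto $\Theta_\delta$, since otherwise its image would miss an interior point and the projection would vanish in homology. So along any sequence of trembles tending to zero, some $\eta$-equilibria accumulate in $C$.

Next we formalize the two mechanisms of Section 1. An *automorphism* is a permutation $g$ of $X$ that maps the moves of each situation onto the moves of a situation and satisfies $Q^{g\eta}_{g\sigma}=gQ^\eta_\sigma$. Any relabeling of players, states and actions that preserves $R$ and $T$ is one.

**Definition 5** *Let $E\subseteq F$ be symmetries.*

1. *$E$ **forces** $F$ if $Q^\eta_\sigma\in L_F$ whenever $\sigma\in L_E$ and $\eta\in L_F$.*
2. *$F$ is **generated over** $E$ if there are a prime $p$, a possibly trivial $p$-group $P$ of automorphisms permuting the classes of $E$, and symmetries $E_0\subseteq\dots\subseteq E_r=F$, such that $E_0$ is the smallest equivalence relation containing $E$ and the orbit relation of $P$, and each $E_j$ forces $E_{j+1}$.*

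To state a converse, we need to describe a symmetry without fixing the game. A network does this by recording who depends on whom.

**Definition 6** *A **network** is a finite set $Y$ of nodes, each with a type. A type $\tau$ has a number $k_\tau\ge1$ of slots, a type for each slot, and a group $H_\tau$ of permutations of the slots that preserve their types. A node $y$ of type $\tau$ has a list $\operatorname{in}(y)$ that fills the slots with distinct nodes of the required types, all different from $y$. We write $\equiv$ for equality of lists up to $H_\tau$.*

*A game is **carried** by the network if its situations are the nodes, situations of one type have the same actions, and*

$$B(\sigma,v)(y,a)=q_\tau\big(a,\,v(y),\,(\sigma_j,v(j))_{j\in\operatorname{in}(y)}\big)$$

*for all $y$ of type $\tau$, where $q_\tau$ is $H_\tau$-invariant in the list. A profile is **symmetric** if $\sigma_y$ depends only on the type of $y$.*

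A network is *strongly connected* if every node can be reached from every node by following lists. Two distinct nodes are *twins* if they have the same type and $\operatorname{in}(y)\equiv\operatorname{in}(y')$. An automorphism of the network is a type-preserving permutation $g$ of $Y$ with $g(\operatorname{in}(y))\equiv\operatorname{in}(gy)$ for all $y$.

For an equivalence relation $E$ on $Y$, put $y\,E^+\,y'$ if $y$ and $y'$ have the same type and their lists, with each node replaced by its $E$-class, agree up to $H_\tau$. Call $E$ a *congruence* if $E\subseteq E^+$. The orbit relation of a group of automorphisms is a congruence. The operation $E\mapsto E^+$ is monotone, so a congruence starts a chain of congruences $E\subseteq E^+\subseteq E^{++}\subseteq\cdots$. We call its last member the *closure* of $E$.

**Definition 7** *A network is **generated** if, for some prime $p$ and some possibly trivial $p$-group of its automorphisms, the closure of the orbit relation is the partition into types.*

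**Theorem 1**

1. *Let $F$ be a symmetry of a stochastic game that is generated over $E$. Then there are an $F$-symmetric equilibrium $\sigma^*$, an $E$-stable set $C$, and an $E$-essential component $D$ of the $E$-symmetric equilibria, with $\sigma^*\in C\subseteq D$.*
2. *For a strongly connected network, the following are equivalent.*

   *(a) The network is generated.*

   *(b) Every stochastic game it carries has a symmetric equilibrium in a stable set inside an essential component.*

   *(c) Every one-state game it carries has a symmetric equilibrium in an essential component.*

   *If the network has no twins, these are also equivalent to:*

   *(d) Every one-state game it carries has a symmetric equilibrium in a stable set.*

Every symmetry is generated over itself. Hence part 1 with $E=F$ strengthens Zinkevich's existence theorem with no added hypothesis. With $E$ equal to equality, it gives robustness against all perturbations. Part 2 says exactly which strongly connected networks guarantee that robustness.

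For the first part, we compare the fixed point index of a set of equilibria in $L_E$ with the index of its intersection with $L_F$. Forcing preserves the index, and a $p$-group preserves it modulo $p$. For necessity in the second part, we build a game with a barrier that no connected set of equilibria crosses. All symmetric equilibria lie on one side, and an arbitrarily small perturbation puts all equilibria on the other. The proof occupies Sections 6–8, after some examples.

## 5 Examples of Symmetry

Closure is monotone and Sylow subgroups are conjugate, so Definition 7 need only be tested on one Sylow subgroup for each prime.

A connected regular graph is a network with one type, in which $H_\tau$ permutes the neighbors freely. Here $E^+$ identifies vertices that have equally many neighbors in each $E$-class. Join two copies of $K_m$ by a perfect matching, and let $P$ exchange the copies. Every vertex has one neighbor in each orbit, so this network is generated for every $m$. The prism is the case $m=3$. For the hexagon, the Sylow subgroups have orbits $\{0,3\},\{1,2,4,5\}$ and $\{0,2,4\},\{1,3,5\}$. Both partitions are their own closures, so the hexagon is not generated.

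Three players already suffice for failure. Give them one type, a trivial group $H_\tau$, and the lists $(2,3)$, $(1,3)$ and $(1,2)$. Their rewards are then

$$u(a_1,a_2,a_3),\qquad u(a_2,a_1,a_3),\qquad u(a_3,a_1,a_2).$$

This network has no twins and no nontrivial automorphism. A symmetric equilibrium exists for every $u$, but for some $u$ none lies in a stable set or an essential component.

A permutation group $G$ on $Y$ gives a network whose types are its orbits. List all other nodes at one representative of each orbit, transport the list by $G$, and let $H_\tau$ be the stabilizer. The automorphism group is $G$. No propagation occurs, since $y$ is the only node missing from $\operatorname{in}(y)$. The criterion becomes that some $p$-subgroup has the same orbits as $G$, which holds exactly when all orbit sizes are powers of $p$.

Forcing can also work without any group. Take a game in which at most one player has a choice in each state. Enlarge the state to $(s_0,\dots,s_m)$, recording the current state and the $m$ previous ones. Let $E_j$ identify moves that differ only in the $j$ oldest entries. A transition ages the record by one step, so $E_j$ forces $E_{j+1}$. Hence some equilibrium that ignores the record lies in a set that survives perturbations depending on the record. A similar unraveling appears in Bhaskar, Mailath and Morris (2013).

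## 6 Symmetries of Games and Networks

We begin by connecting Definition 3 to Zinkevich's definition and to networks.

**Lemma 1** *If a game is symmetric with respect to $(E_{\mathcal S},E_{\mathcal A},E_{\mathcal A^*})$ in Zinkevich's sense, then $E_{\mathcal A^*}$ is a symmetry.*

Conditions 2 and 5 of his Definition 5 supply the bijections. His Lemmas 2 and 4 show that, against a symmetric profile, equivalent moves have the same expected reward and the same probability of leading to each $E_{\mathcal S}$-class. So $B(\sigma,v)$ is symmetric when $\sigma$ is symmetric and $v$ is constant on $E_{\mathcal S}$-classes. For symmetric $\eta$, the contraction (1) preserves such vectors $v$. Its fixed point is therefore one of them, and $Q^\eta_\sigma$ is symmetric. ∎

In a game carried by a network, we regard a congruence as a relation on moves, relating $(y,a)$ to $(y',a)$ when $y\,E\,y'$.

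**Lemma 2** *In a game carried by a network, network automorphisms are automorphisms of the game. Every congruence $E$ is a symmetry and forces $E^+$.*

A network automorphism commutes with $B$, hence with (1) and with $Q$. If $\sigma$ and $\eta$ are $E$-symmetric, then (1) preserves vectors constant on $E$-classes, because $E\subseteq E^+$. So $V$ is such a vector and $E$ is a symmetry.

Suppose further that $\eta$ is $E^+$-symmetric and $y\,E^+\,y'$. The number $V(y)$ is a fixed point of

$$t\mapsto\max_{\alpha\in\Sigma(\eta)}\sum_a\alpha(y,a)\,q_\tau\big(a,t,(\sigma_j,V(j))_{j\in\operatorname{in}(y)}\big).$$

This map is a contraction, being (1) with only $v(y)$ varied. It is the same map for $y'$. Thus $V(y)=V(y')$, and $Q^\eta_\sigma$ agrees at $y$ and $y'$. ∎

Consequently, the implication (a)$\Rightarrow$(b) follows from part 1 with $E$ equal to equality. Clearly (b) implies (c) and (d).

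## 7 Symmetric Fixed Points

Let $\Pi_\eta$ be the nearest point projection onto $\Sigma(\eta)$. Its coordinates are $\max\{\eta(y,a),\,w(y,a)-t_y\}$, where $w$ is the projected vector and $t_y$ is the unique number making the sum at $y$ equal to one. So $\Pi_\eta$ preserves $L_E$ for any symmetry $E$ with $\eta\in L_E$. Following Gül, Pearce and Stacchetti (1993), define

$$f_\eta(w)=\Pi_\eta(\sigma+Q^\eta_\sigma),\qquad\text{where }\sigma=\Pi_0(w).$$

This map is continuous in $(\eta,w)$, and its fixed points are the $\eta$-equilibria. It preserves $L_E$ when $\eta\in L_E$, and $f_{g\eta}(gw)=gf_\eta(w)$ for automorphisms $g$.

If $W\cap L_E$ is open and closed in the fixed point set of $f_\eta|_{L_E}$, write $\operatorname{ind}_E(W)$ for its fixed point index in $L_E$. The whole fixed point set has index $1$, because the image of $f_\eta|_{L_E}$ lies in the compact convex set $\Sigma\cap L_E$.

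**Lemma 3** *Let a $p$-group $P$ act orthogonally on a Euclidean space $L$, with fixed subspace $L^P$. Let $f:L\to L$ be continuous and equivariant, with no fixed point on the boundary of a bounded invariant open set $O$. Then the indices of $f$ on $O$ and of $f|_{L^P}$ on $O\cap L^P$ are congruent modulo $p$.*

By induction through a central subgroup of order $p$, we may assume $|P|=p$. Let $\varphi=\mathrm{id}-f$, and write points as $u+v$ with $u\in L^P$ and $v\perp L^P$. Replace $\varphi(u+v)$ by $\varphi(u)+v$ for $|v|\le\rho$, and interpolate linearly back to $\varphi$ for $\rho\le|v|\le2\rho$. The new map is equivariant, and for small $\rho$ it has the same degree on $O$. By the product formula, its zeros in $L^P$ contribute the index of $f|_{L^P}$.

The other zeros lie in $O'=O\cap\{|v|>\rho/2\}$, on whose closure $P$ acts freely. By approximation and averaging, we may take the map to be an equivariant polynomial there. Equivariant polynomials of degree at most $p$ take arbitrary values at any point of $O'$, as one sees by interpolating on its orbit and averaging. By parametric transversality, adding a small generic such polynomial makes all zeros in $O'$ regular. These zeros form orbits of size $p$ with conjugate Jacobians, so they contribute a multiple of $p$. ∎

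**Lemma 4** *Suppose that $E$ forces $F$, that $\eta\in L_F$, and that $W$ is open and closed in the set of $E$-symmetric $\eta$-equilibria. Then $\operatorname{ind}_E(W)=\operatorname{ind}_F(W)$.*

Choose a bounded open $O\subseteq L_E$ that contains $W$ and whose closure contains no other fixed point. Consider the maps

$$f^{t,M}(w)=\Pi_\eta(t\sigma+MQ^\eta_\sigma),\qquad\sigma=\Pi_0(w),\quad0\le t\le1,\quad M\ge1.$$

They all preserve $L_E$ and $L_F$. A fixed point is a profile $\sigma\in\Sigma(\eta)$ with

$$\langle Q^\eta_\sigma,\alpha-\sigma\rangle\le\frac{1-t}{M}\langle\sigma,\alpha-\sigma\rangle\qquad\text{for all }\alpha\in\Sigma(\eta).$$

For $t=1$ these are the $\eta$-equilibria. As $M\to\infty$, with $t$ arbitrary, they accumulate only at $\eta$-equilibria. So we can first increase $M$ and then decrease $t$ to zero without creating a fixed point on $\partial O$. Neither index changes. By forcing, $f^{0,M}$ maps $L_E$ into $L_F$, and the index of such a map equals that of its restriction to $L_F$. ∎

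Now let $F$ be generated over $E$. The group $P$ acts on $L_E$ with fixed subspace $L_{E_0}$. Lemma 3, followed by Lemma 4 along the chain, gives

$$\operatorname{ind}_E(W)\equiv\operatorname{ind}_F(W)\pmod p\tag{2}$$

whenever $\eta\in L_F$ and $W$ is a $P$-invariant, open and closed set of $E$-symmetric $\eta$-equilibria.

**Lemma 5** *Let $W$ be a component of $\mathcal E^\circ_\delta$, with fibers $W_\eta$. Then $d=\operatorname{ind}_E(W_\eta)$ does not depend on $\eta$. If $d\ne0$ and $Z\subseteq\mathcal E$ is closed and semialgebraic with $Z^\circ_\delta=W$, then the projection $\pi:(Z_\delta,\partial Z_\delta)\to(\Theta_\delta,\partial\Theta_\delta)$ is nonzero in homology.*

The set $\mathcal E^\circ_\delta$ has finitely many components and projects properly to the connected set $\operatorname{int}\Theta_\delta$. So $d$ is constant by homotopy invariance.

Let $m=\dim L_E$, and let $O$ be $\operatorname{int}\Theta_\delta\times L_E$ with the other components removed. This is an oriented $2m$-manifold in which $W$ is the zero set of $\varphi(\eta,w)=w-f_\eta(w)$. Pull back a generator of $H^m(L_E,L_E\setminus0)$ to $u\in H^m(O,O\setminus W)$. Poincaré–Alexander duality identifies the latter group with the $m$th Borel–Moore homology of $W$, which is $H_m(Z_\delta,\partial Z_\delta)$. Let $\zeta$ correspond to $u$.

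Fix an interior point $\eta_0$ and a generator $\mu$ of $H^m(\Theta_\delta,\Theta_\delta\setminus\eta_0)$. Then $\langle\mu,\pi_*\zeta\rangle=\pm\langle\pi^*\mu\smile u,[O]\rangle$. Up to sign, this is the degree at zero of $(\eta,w)\mapsto(\eta-\eta_0,\varphi(\eta,w))$, which is $d$. ∎

We can now prove part 1. The $E$-symmetric equilibria have finitely many components, and their indices $\operatorname{ind}_F$ sum to $1$. Choose a component $D$ with $\operatorname{ind}_F(D)$ prime to $p$. It contains a point of $L_F$, which $P$ fixes, so $D$ is $P$-invariant. By (2), $\operatorname{ind}_E(D)\ne0$. A nearby game with the symmetry $E$ gives a uniformly close map $f_0$ on $L_E$, so $D$ is $E$-essential.

Take a bounded open neighborhood $O$ of $D$ in $L_E$ whose closure contains no other equilibrium. Choose $\delta_0$ so small that no $\eta$-equilibrium with $\eta\in\Theta_{\delta_0}$ lies on $\partial O$. By Hardt's triviality theorem (Bochnak, Coste & Roy, 1998, Theorem 9.3.2), we may also assume that the part of $\mathcal E$ with $0<\|\eta\|<\delta_0$ is homeomorphic to a product $J\times(0,\delta_0)$. Here the second coordinate is $\|\eta\|$, and $\mathcal E^\circ_{\delta_0}$ corresponds to $J^\circ\times(0,\delta_0)$ for some $J^\circ\subseteq J$.

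The profiles in any component of $\mathcal E^\circ_{\delta_0}$ lie all inside $O$ or all outside it. Let $\eta^t$ have all coordinates equal to a small $t>0$. At $\eta^t$, the indices $\operatorname{ind}_F$ of the inside components sum to $\operatorname{ind}_F(D)$. So some inside component $W$ has $\operatorname{ind}_F(W_{\eta^t})$ prime to $p$, and by homotopy invariance this holds for all small $t$. Thus $W$ contains points $(\eta^t,\sigma^t)$ with $\sigma^t\in L_F$. These are fixed by $P$, so $W$ is $P$-invariant, and (2) gives $\operatorname{ind}_E(W_{\eta^t})\ne0$.

Let $Z$ be the closure of $W$. In the product, $W$ is $J'\times(0,\delta_0)$ for a component $J'$ of $J^\circ$. Hence, for $\delta<\delta_0$, the set $Z^\circ_\delta=J'\times(0,\delta)$ is a component of $\mathcal E^\circ_\delta$ and is dense in $Z_\delta$. By Lemma 5, the fiber $C$ of $Z$ over $0$ is $E$-stable. It lies in the closure of $O$, hence in $D$. Any limit point $\sigma^*$ of $\sigma^t$ as $t\to0$ is $F$-symmetric and belongs to $C$. This proves part 1 of Theorem 1.

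## 8 A Related Tracking Game

Fix a strongly connected network on $Y=\{1,\dots,n\}$ that is not generated. Let $G$ be its automorphism group, and let $U\subseteq\mathbb R^Y$ be the space of vectors that agree on twins. We first construct the barrier.

**Lemma 6** *There are a bounded $G$-invariant open set $\Omega\subseteq\mathbb R^Y$ and a bounded continuous map $h:\partial\Omega\cup(U\setminus\Omega)\to U$ without fixed points, such that:*

1. *No vector in $\overline\Omega$ is constant on types.*
2. *If $x,x'\in\partial\Omega$ have the same set of entries, and $y,y'$ have the same type and $x_{\operatorname{in}(y)}\equiv x'_{\operatorname{in}(y')}$, then $h_y(x)=h_{y'}(x')$.*

For a prime $p$, let $E$ be the closure of the orbit relation of a Sylow $p$-subgroup of $G$. Then $E^+=E$, and $E$ is strictly finer than the partition into types. Take an integer vector $c$ whose level sets are the classes of $E$. It lies in $U$ and is not constant on types. The Sylow subgroup fixes it, so $|Gc|$ is prime to $p$. This orbit size does not depend on which integers are used.

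The orbit sizes obtained in this way have greatest common divisor $1$. So there are such vectors $c^1,\dots,c^r$, with disjoint sets of entries, and signs $\kappa_j=\pm1$ with

$$\sum_j\kappa_j\,|Gc^j|=1.\tag{3}$$

Let $\Omega$ be the union of the open cubes $\|x-c\|_\infty<1/4$ over all $c$ in these orbits. Property 1 holds. On the boundary of the cube around $c\in Gc^j$, put

$$h(x)=c+(1-\kappa_j)\max_y(x_y-c_y)\,\mathbf 1.$$

For property 2, the common set of entries determines $j$. It also determines the maximum, since $c_y$ is the integer nearest to $x_y$. Write the two centers as $c^j\circ g$ and $c^j\circ g'$. Rounding gives $c^j_{\operatorname{in}(gy)}\equiv c^j_{\operatorname{in}(g'y')}$. Since $E^+=E$, it follows that $c^j_{gy}=c^j_{g'y'}$, as required.

With $\xi=x-c$, the field $x-h(x)$ equals $\xi$ when $\kappa_j=1$ and $\xi-2\max(\xi)\mathbf 1$ when $\kappa_j=-1$. Both vanish only at $\xi=0$. This stays true as $\max(\xi)$ is deformed linearly to $\xi_1$, which turns the second field into a linear map of determinant $-1$ on $U$. So, within $U$, the field has degree $\kappa_j$ around $c$.

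Put $h=0$ on the part of $U$ outside a large open cube centered at $0$. The region of $U$ between the large cube and the small ones is connected, because $U$ contains $\mathbf 1$ and $c^1$ and so has dimension at least two. By (3), the field $x-h(x)$ has total degree zero on the boundary of this region. Hopf's extension theorem says that a map of degree zero from the boundary of a compact connected oriented manifold to a sphere of the boundary's dimension extends over the manifold (Guillemin & Pollack, 1974, Chapter 3). So the field extends without zeros, and this defines $h$ on the region. ∎

The players have to compute $h$ without being told their own names. We let each node $j$ announce a *label* $\ell_j\in Y$, drawn independently from a distribution $\lambda_j$. Let $\lambda^*$ be the truthful labeling, $\ell_j=j$ for all $j$. Choose $b$ so that $[-b,b]^Y$ contains $\overline\Omega$ and the image of $h$.

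For $x\in[-b,b]^Y$ and any $\lambda$, we define messages $m^1_y,\dots,m^{n+1}_y$ recursively. Shuffle the random list

$$(x_j,m^1_j,\dots,m^r_j,\ell_j)_{j\in\operatorname{in}(y)}\tag{4}$$

by a uniform element of $H_\tau$, where $\tau$ is the type of $y$. The result takes at most $M=n^n\,n!$ values. Let $\psi^{r+1}_\tau$ be the vector function of the list consisting of a number identifying $\tau$ and the $H_\tau$-averages of all monomials of degree at most $2M$. Pad it with zeros so that its dimension does not depend on $\tau$. Define $m^{r+1}_y$ as the expectation of $\psi^{r+1}_\tau$ at (4).

Messages are continuous in $(x,\lambda)$. Polynomials of degree at most $2M$ interpolate any function on $2M$ points, so $m^{r+1}_y$ determines both $\tau$ and the law of the shuffled list.

Let $\mathcal A$ be the compact set of pairs $(x,\lambda)$, with $x\in[-b,b]^Y$, such that either $x\in\partial\Omega$, or $x\in U\setminus\Omega$ and $\lambda=\lambda^*$.

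**Lemma 7** *There is a continuous function $\Phi$ with values in $[-b,b]$ such that $\Phi(m^{n+1}_y(x,\lambda))=h_y(x)$ for all $y$ and all $(x,\lambda)\in\mathcal A$.*

Suppose that $m^{n+1}_y(x,\lambda)=m^{n+1}_{y'}(x',\lambda')$ for two pairs in $\mathcal A$. We show that $h_y(x)=h_{y'}(x')$. Taking marginals gives $m^1_y(x,\lambda)=m^1_{y'}(x',\lambda')$. By strong connectivity, every node is reached from $y$, and from $y'$, in between $1$ and $n$ steps. Decoding the messages repeatedly therefore shows that the set

$$\mathcal S=\{(x_j,\ell,m^1_j):j\in Y,\ \ell\in\operatorname{supp}\lambda_j\}$$

is the same for both pairs. If $x,x'\in\partial\Omega$, we conclude by property 2 of Lemma 6.

Otherwise we may assume $x'\notin\partial\Omega$, so that $\lambda'=\lambda^*$. Each first message under $(x,\lambda)$ is also a first message under $(x',\lambda^*)$. Hence, under $\lambda$, the multiset of labels on each list is almost surely constant. Labels are independent and every node is on some list, so all labels are deterministic, say $\ell_j=g(j)$.

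Equality of the sets $\mathcal S$ now shows that $g$ is onto, that $x_j=x'_{g(j)}$, and that $m^1_j(x,\lambda)=m^1_{g(j)}(x',\lambda^*)$. The last equation says that $g$ preserves types and $g(\operatorname{in}(j))\equiv\operatorname{in}(g(j))$. So $g\in G$, and $x\notin\partial\Omega$ by invariance. This forces $\lambda=\lambda^*$, so $g$ is the identity and $x=x'$. Equality of the first messages of $y$ and $y'$ then makes them equal or twins. Since $h$ takes values in $U$, we have $h_y(x)=h_{y'}(x')$.

By compactness of $Y\times\mathcal A$, the function $h_y(x)$ therefore factors continuously through $m^{n+1}_y(x,\lambda)$. Tietze's theorem extends the factor to $\Phi$. ∎

Choose compact boxes $K_1,\dots,K_{n+1}$ in turn, so that $K_{r+1}$ contains all values of every $\psi^{r+1}_\tau$ with arguments $x_j\in[-b,b]$, $m^e_j\in K_e$ and $\ell_j\in Y$. A *position* is a point $z=(z^1,\dots,z^{n+1})$ of $K=K_1\times\dots\times K_{n+1}$, and we write $x(z)=\Phi(z^{n+1})$. The *target* $\theta_y\in K$ of a node $y$ of type $\tau$ has $(r+1)$st block

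$$\psi^{r+1}_\tau\big((x(z_j),z^1_j,\dots,z^r_j,\ell_j)_{j\in\operatorname{in}(y)}\big).$$

Call $((z_y)_y,\lambda)$ a *rest point* if $z_y=\mathbb E_\lambda\theta_y$ for all $y$.

**Lemma 8** *At a rest point, the vector $x=(x(z_y))_y$ is not in $\partial\Omega$. If $\lambda=\lambda^*$, then $x\in\Omega$.*

By induction, $z^r_y=m^r_y(x,\lambda)$. If $(x,\lambda)$ were in $\mathcal A$, Lemma 7 would give $x=h(x)$, which is impossible. Twins have equal targets, so $x\in U$. Both claims now follow from the definition of $\mathcal A$. ∎

Finally, we define a one-state game $\Gamma_k$ whose players are the nodes. An action consists of a position $z_y$ in a fixed finite $1/k$-dense subset of $K$, a label $\ell_y\in Y$, and a *signal* $e_y\in Y\cup\{\varnothing\}$. The reward is

$$R_y=-|z_y-\theta_y|^2-\mathbb 1[e_y\ne\varnothing]+\mathbb 1\big[\ell_y\text{ has the type of }y\text{ and }e_{\operatorname{in}(y)}\equiv\operatorname{in}(\ell_y)\big].$$

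The network carries this game. Each of a player's three choices affects exactly one term of that player's reward, so they are optimized separately.

For a profile $\sigma$, let $\bar z_y$ be the mean position of $y$, and put $x(\sigma)=(x(\bar z_y))_y$. This is continuous in $\sigma$. In an equilibrium, every position used by $y$ minimizes $|z_y-\mathbb E\theta_y|$, so it lies within $1/k$ of $\mathbb E\theta_y$. The targets are uniformly continuous. Hence, as $k\to\infty$, the mean positions and label distributions of equilibria accumulate only at rest points. By Lemma 8 and compactness, we can fix $k$ so large that:

- no equilibrium has $x(\sigma)\in\partial\Omega$;
- every equilibrium with truthful labels has $x(\sigma)\in\Omega$.

Let $C$ be a closed connected set of equilibria that contains a symmetric one. At that profile $x(\sigma)$ is constant on types, so it lies outside $\overline\Omega$. By connectedness, $x(\sigma)\notin\overline\Omega$ throughout $C$. Thus *no profile in $C$ has truthful labels*.

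Charge each player $y$ an amount $\varepsilon>0$ whenever $\ell_y\ne y$. In an equilibrium of this game nobody signals, so every label is truthful. These equilibria stay a fixed positive distance from $C$ as $\varepsilon\to0$. Hence $C$ is not essential, and (c) fails.

Suppose now that there are no twins. Let $\eta$ put weight $\varepsilon$ on one action of each player $j$ that has signal $j$, and zero elsewhere. In an $\eta$-equilibrium these are the only signals sent. The list $e_{\operatorname{in}(y)}$ then equals $\operatorname{in}(y)$ with positive probability and otherwise contains $\varnothing$. Only the label $y$ can earn player $y$ the last term of $R_y$, so that label is used with probability at least $1-\varepsilon$. Every limit of such $\eta$-equilibria has truthful labels. Hence $C$ is not stable, and (d) fails. This completes the proof of Theorem 1. ∎

These counterexamples are symmetric in Zinkevich's original sense. Let $E_{\mathcal S}$ relate players of one type, and let $E_{\mathcal A^*}$ relate their identical actions. Let $E_{\mathcal A}$ relate $(y,\mathbf a)$ to $(gy,g\mathbf a)$ for every type-preserving permutation $g$ with $g(\operatorname{in}(y))\equiv\operatorname{in}(gy)$. Such a permutation exists between any two players of one type. It supplies the bijections in his Definition 5, commutes with changing the action of $y$, and preserves the reward.

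## 9 Conclusion

Every symmetric stochastic game has a symmetric equilibrium in a set that is stable against symmetric perturbations. When the symmetry comes from a $p$-group followed by propagation, the set can be chosen stable against all perturbations. For strongly connected networks this condition is exact, so a designer can tell from the pattern of interaction alone whether such an equilibrium is guaranteed. The sufficient condition also covers symmetries that permute the actions within a situation, and networks that are not strongly connected. Necessary conditions in those cases remain open.

## References

Avvakumov, S. & Karasev, R. (2021). Envy-free division using mapping degree. *Mathematika*, 67. arXiv:1907.11183.

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63.

Bhaskar, V., Mailath, G. J. & Morris, S. (2013). A foundation for Markov equilibria in sequential games with finite social memory. *Review of Economic Studies*, 80.

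Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Demichelis, S. & Ritzberger, K. (2003). From evolutionary to strategic stability. *Journal of Economic Theory*, 113.

Dold, A. (1976). The fixed point transfer of fibre-preserving maps. *Mathematische Zeitschrift*, 148.

Doraszelski, U. & Escobar, J. F. (2010). A theory of regular Markov perfect equilibria in dynamic stochastic games: Genericity, stability, and purification. *Theoretical Economics*, 5.

Emmons, S., Oesterheld, C., Critch, A., Conitzer, V. & Russell, S. (2022). For learning in symmetric teams, local optima are global Nash equilibria. *ICML*. arXiv:2207.03470.

Fink, A. M. (1964). Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28.

Govindan, S. & Wilson, R. (2005). Essential equilibria. *Proceedings of the National Academy of Sciences*, 102.

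Guillemin, V. & Pollack, A. (1974). *Differential Topology*. Prentice-Hall.

Gül, F., Pearce, D. & Stacchetti, E. (1993). A bound on the proportion of pure strategy equilibria in generic games. *Mathematics of Operations Research*, 18.

Kohlberg, E. & Mertens, J.-F. (1986). On the strategic stability of equilibria. *Econometrica*, 54.

Komiya, K. (1988). Fixed point indices of equivariant maps and Möbius inversions. *Inventiones Mathematicae*, 91.

Mertens, J.-F. (1989). Stable equilibria: A reformulation, Part I. *Mathematics of Operations Research*, 14.

Nash, J. F. (1951). Non-cooperative games. *Annals of Mathematics*, 54.

Neyman, A. (2026). Robust optimization in stochastic games. arXiv:2611.01151.

Stewart, I., Golubitsky, M. & Pivato, M. (2003). Symmetry groupoids and patterns of synchrony in coupled cell networks. *SIAM Journal on Applied Dynamical Systems*, 2.

Tewolde, E., Zhang, B. H., Oesterheld, C., Sandholm, T. & Conitzer, V. (2025). Computing game symmetries and equilibria that respect them. *AAAI*. arXiv:2501.08905.

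Yamashita, M. & Kameda, T. (1996). Computing on anonymous networks, Part I. *IEEE Transactions on Parallel and Distributed Systems*, 7.

Zinkevich, M. A. (undated). *Generalized Symmetry in Stochastic Games*. Manuscript, Carnegie Mellon University.
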